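\documentclass[aps,prl,onecolumn,10pt,notitlepage,nofootinbib,letterpaper]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\large\bf A Central Limit Theorem for Rank Selection with Blending Inheritance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a clonal population, the long-run outcome of selection is dictated by the tail of the ancestral distribution. We consider instead an infinite population in which each generation is formed by blending random pairs of parents and then selecting on rank. The selection rule has bounded intensity and may change at every generation. We prove that if one population stays log-concave under such a schedule, as happens for any sequence of truncations, tournaments and sufficiently weak smooth ranking rules, then other populations acquire the same shape. The ancestral law may be discrete, multimodal or singular. We require only that it have a finite moment of order above a critical index $\alpha$, and that an atom at its maximum, if there is one, die out. The common shape is asymptotically Gaussian if and only if selection fades away. For a fixed nontrivial rule it is a universal non-Gaussian law with its own scaling exponent, and the index $\alpha$ cannot be lowered.
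\end{abstract}

\maketitle

\paragraph{\textbf{Introduction}.} When G. Price called for a general theory of selection \cite{Price}, he asked that it cover two things: the differential growth of lineages, and the picking of a subset out of a set. A breeder who keeps the best tenth of a herd practises the second kind. So does a genetic algorithm that runs tournaments among its candidates \cite{Blickle}. In both cases an individual's fate depends on its rank, and the survivors are then crossed with each other.

For clonal populations, limit theorems are available for both kinds of selection. Smerlak and Youssef \cite{SY} defined the selected value $S_tW$ by reweighting a positive variable $W$ in proportion to $W^t$. They found log-normal and flipped log-gamma limits as $t\to\infty$, depending on the tail of $W$; see also \cite{BKR}. Repeated truncations or tournaments without crossing are the subject of extreme value theory \cite{dHF}, where again the tail decides. In both settings the population at any time is an explicit function of its ancestor.

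What remains of universality when selection on rank alternates with crossing? There is now no formula for the population at time $n$. Crossing pulls it towards the Gaussian, selection pushes it away, and the two effects stay comparable forever. Moreover, a real breeder does not apply the same rule every year, so there need not be a fixed point to converge to.

In this paper we answer the question for the simplest form of crossing, blending inheritance. For a class of rules which includes truncations and tournaments, applied in any order, we show that \textit{the asymptotic shape of the population is determined by the schedule of selection alone}. Unless its tail is too heavy or it has too large an atom at its maximum, the ancestor is remembered only through a location and a scale. The central limit theorem is the case of no selection.

\paragraph{\textbf{Fisher's halving rule}.} Under blending, an offspring's trait $X=\ln W$ is the average of those of its parents. Fisher observed that the variance is then halved at each generation \cite{Fisher}. The selection operator $S_t$ does not change this rate, because exponential reweighting commutes with convolution. After $n$ rounds of blending and $S_t$, the trait is an average of $2^n$ independent copies of $\ln S_{t(1-2^{-n})}W$, and it is asymptotically Gaussian if $W$ has a moment of order greater than $t$.

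Selection on rank has no such property. In quantitative genetics, truncation is usually treated by a Gaussian approximation or numerically \cite{Bulmer,TB}, in a model with added segregation noise. For that model, convergence is proved in \cite{CPS} when fitness is a fixed, strongly log-concave function of the trait.

The closest precedent for our question comes from statistical physics. With a tournament of constant size, our recursion is the one found by Derrida and Griffiths for the ground state of a polymer on a hierarchical lattice \cite{DG}. They proposed a non-Gaussian scaling form, supported by perturbation theory and numerics; see also \cite{MG}. Convergence for related recursions, with fresh multiplicative noise at each step, is proved in \cite{KKT}. Our argument uses no noise, no representation by optimal paths and no fixed point. It rests on a comparison between an arbitrary population and a log-concave one.

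\paragraph{\textbf{Assumptions and further definitions}.} We identify variables with their laws, write $F_X$ and $Q_X$ for distribution and quantile functions, and use primes on variables for independent copies. We measure convergence by the Wasserstein distance $d_p(X,Y)=\|Q_X-Q_Y\|_{L^p(0,1)}$.

A \textit{rule} is a bounded nondecreasing probability density $w$ on $(0,1)$, giving the relative success of an individual of rank $u$. Its \textit{intensity} is $\sup w$, and we identify it with the convex function $g(u)=\int_0^uw$. Selection replaces $F$ by $g\circ F$, and hence $Q$ by $Q\circ g^{-1}$. Equivalently, it multiplies the law by the nondecreasing function
\begin{equation}\label{weight}
x\mapsto\int_0^1w\big((1-r)F(x-)+rF(x)\big)\,dr\le\sup w .
\end{equation}
A \textit{schedule} is a sequence of rules $g_n$ whose intensities $B_n$ satisfy $B\equiv\sup B_n<\infty$. A \textit{trajectory} is a solution of
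\begin{equation}\label{rec}
X_{n+1}=R_{g_n}X_n,\qquad F_{R_gX}\equiv g\circ F_{X+X'} .
\end{equation}
We use sums for convenience; the blended trait is $2^{-n}X_n$.

We call a schedule \textit{regular} if it has at least one trajectory $(Y_n)$ in which every $Y_n$ has a log-concave density. By the next statement, proved below, any schedule made of truncations, tournaments and weak smooth rules is regular.

\begin{proposition}\label{rules}
The map $R_g$ preserves log-concavity whenever
\[
w(u)\propto\mathbf 1_{\{u>1-q\}}\,u^{b-1}e^{\phi(u)},
\]
where $0<q\le1$, $b\ge1$, $\phi\in C^2[0,1]$, $\phi'\ge0$ and $5\phi'+\max(\phi'',0)\le1$.
\end{proposition}

Fix a regular schedule and a log-concave trajectory $(Y_n)$, with standard deviations $\sigma_n$. Two quantities describe the obstacles to universality.
\begin{itemize}
\item \textit{The critical index}. An extreme outlier has about $2B_n$ descendants in the next generation. We let $\alpha$ be the infimum of the numbers $\alpha'>0$ such that, for some constant $C$,
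\begin{equation}\label{alpha}
\prod_{j=n}^{n+k-1}2B_j\le C\Big(\frac{\sigma_{n+k}}{\sigma_n}\Big)^{\alpha'}\qquad\text{for all }n,k\ge0 .
\end{equation}
\item \textit{The top atom}. We let $a_n=\Prob(X_n=\operatorname{ess\,sup}X_n)$. It obeys the closed recursion $a_{n+1}=1-g_n(1-a_n^2)$. Thus $a_n\to0$ whenever $a_0<1/B$, and in particular when $X_0$ is atomless or unbounded above. For repeated truncation to the best fraction $q$, we have $a_n\to0$ exactly when $a_0<q$.
\end{itemize}

We write $X\preceq Y$ if $Q_Y-Q_X$ is nondecreasing. This is the dispersive order, and selection preserves it. The \textit{profile} of a variable $Y$ with density $f$ is $I_Y=f\circ Q_Y=1/Q_Y'$. We use the following standard facts \cite{Bobkov,BL}.
\begin{itemize}
\item The profiles of log-concave laws are exactly the positive concave functions on $(0,1)$. These laws are closed under convolution and have log-concave distribution functions.
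\item A log-concave density with standard deviation $\sigma$ satisfies $12^{-1/2}\le\sigma\sup f\le1$.
\item Standardized log-concave laws share an exponential tail bound and form a $d_p$-compact set. Within this set, convergence in law implies locally uniform convergence of densities away from the endpoints of the limiting support.
\end{itemize}

\paragraph{\textbf{Limiting distributions.}} Our main result is the following.

\begin{theorem}\label{main}
For a regular schedule, $\sigma_n$ grows exponentially and $2\le\alpha<\infty$. Let $(X_n)$ be any trajectory with $\E|X_0|^p<\infty$ for some $p>\alpha$. Then $a_n\to0$ if and only if there is a constant $c\in(0,\infty)$ such that
\begin{equation}\label{conv}
d_p\Big(\frac{X_n-\E X_n}{c\,\sigma_n},\frac{Y_n-\E Y_n}{\sigma_n}\Big)\underset{n\to\infty}{\longrightarrow}0 .
\end{equation}
In that case the standardized $X_n$ converges to a Gaussian if and only if $g_n$ converges to the identity.
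\end{theorem}

\begin{theorem}\label{fixed}
Let $g$ be a rule of intensity $B>1$ whose constant schedule is regular. There are a standardized, log-concave, non-Gaussian variable $Y_*$ and a number $\lambda>1$, both depending only on $g$, with the following properties. Put $\alpha=\ln(2B)/\ln\lambda$.
\begin{enumerate}
\item[(i)] If $\E|X_0|^p<\infty$ for some $p>\alpha$ and $a_n\to0$, then $\lambda^{-n}(X_n-\E X_n)\to cY_*$ in $d_p$ for some $c\in(0,\infty)$.
\item[(ii)] If $\lambda^{-n}X_n$ is tight after some centring, then $\E(X_0)_+^p<\infty$ for every $0<p<\alpha$.
\item[(iii)] For truncation, $\lambda<\sqrt2$.
\end{enumerate}
\end{theorem}

Thus Fisher's factor $1/2$ is replaced by a universal factor $\lambda^2/4$. For truncation it lies strictly between $1/4$ and $1/2$.

The proof has five steps. We first examine two log-concave parents given their sum. Second, we show that populations spread out. Third, we prove the comparison principle. Fourth, we make it robust to gaps, atoms and outliers, which traps $X_n$ between two multiples of $Y_n$. Fifth, a maximum principle shows that the two multiples can be taken equal. Throughout, $Y$ is log-concave with density $f$, we put $\rho=(\ln f)'$, and $S=Y+Y'$ has density $h$ and distribution function $H$. The constant $C$ may change from line to line.

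\paragraph{Log-concave parents.} Let $G_s$ be the conditional distribution function of $Y$ given $S=s$, for $s$ inside the support of $S$, and put $A_u(s)=G_s^{-1}(u)$. Efron \cite{Efron} showed that $A_u$ is nondecreasing. We need a quantitative form, which we obtain from Hoeffding's covariance identity in the manner of \cite{SW}.

\begin{lemma}\label{efron}
The function $A_u$ is Lipschitz, with $\min(u,1-u)\le A_u'\le\max(u,1-u)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{efron} and Proposition \ref{rules}]
Both statements pass to limits. Convolving with a narrow logistic density, we may therefore assume that $f$ is smooth and positive, with $f'/f$ and $f''/f$ bounded.

Fix $s$. The conditional density $p_s(y)=f(y)f(s-y)/h(s)$ is symmetric about $s/2$, where it takes its maximum $P=f(s/2)^2/h(s)$. Put $m=\min(G_s,1-G_s)$. For nondecreasing $k_1,k_2$, Hoeffding's identity under $p_s$ gives
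\begin{equation}\label{hoeff}
\operatorname{cov}(k_1,k_2)=\iint G_s(y\wedge z)\big(1-G_s(y\vee z)\big)\,dk_1(y)\,dk_2(z)\ge\int m\,dk_1\int m\,dk_2 .
\end{equation}
The function $k(y)=\rho(s-y)$ is nondecreasing, and
\[
\int m\,dk=\int|k(y)-k(s/2)|\,p_s(y)\,dy=\int_{s/2}^\infty\big(\rho(s-y)-\rho(y)\big)p_s(y)\,dy=P .
\]
Hence $-\partial_sG_s(y)=\operatorname{cov}(\mathbf 1_{(y,\infty)},k)\ge m(y)P\ge m(y)p_s(y)$. This is the lower bound in the lemma. The upper bound follows from $s-A_u(s)=A_{1-u}(s)$.

Next, $h''=f'*f'$ and \eqref{hoeff} give $-(\ln h)''=\operatorname{cov}(-\rho,k)\ge P^2$. We claim that $h\le P$ and $h'\le5P^2$. Write $f_0=f(s/2)$ and $F_0=F_Y(s/2)$. Since $f(y)f(s-y)\le f_0^2$, the Cauchy--Schwarz inequality on each side of $s/2$ gives $h\le2f_0\sqrt{F_0(1-F_0)}$. Thus $h\le f_0\le P$. Also
\[
h'(s)=f_0^2+2\int_{s/2}^\infty f'(y)f(s-y)\,dy .
\]
If $f$ is nonincreasing to the right of $s/2$, this is at most $P^2$. Otherwise put $r=f_0/\sup f$. Concavity of $I_Y$ gives $F_0\le r$, so $f_0^2\le4rP^2$. Using $f(s-y)\le f_0^2/f(y)$ where $f'(y)>0$, we get
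\[
h'\le f_0^2(1-2\ln r)\le4r(1-2\ln r)P^2\le5P^2 .
\]
It follows that $(\phi\circ H)''=\phi''h^2+\phi'h'\le P^2$, so $he^{\phi\circ H}$ is log-concave. The factors $H^{b-1}$ and $\mathbf 1_{\{H>1-q\}}$ are log-concave too.
\end{proof}

\paragraph{Spreading.} The next lemma holds for every schedule, regular or not. Put $\pi_B=(4B)^{-2}$.

\begin{lemma}\label{spread}
For $\pi,\eta>0$ there is $k=k(\pi,\eta,B)$ with the following property. If $\Prob(X_0>y)\le\pi_B$ and $\Prob(X_0>y+\ell)\ge\pi$ for some $y\in\R$ and $\ell\ge0$, then $\Prob(x\le X_k\le x+\ell)\le2\eta$ for all $x$.
\end{lemma}

\begin{proof}
We may take $\eta<1/2$. Say that $X$ has property $(\theta,\varepsilon)$ if
\[
\Prob(X>x+\ell)\ge\theta\,\Prob(X\ge x)-\varepsilon\qquad\text{for all }x .
\]
It suffices to reach $(1-\eta,\eta)$.

Let $n\ge1$ and $N=2^n$. By \eqref{weight}, $X_n$ is the sum of $N$ ancestral values whose product law has been multiplied by a coordinatewise nondecreasing weight bounded by $B^N$. Let $M$ be the number of these values exceeding $y$. Then $\Prob(M\ge N/2)\le(2B)^N\pi_B^{N/2}=2^{-N}$. Replacing one value in $(-\infty,y]$ by one in $(y+\ell,\infty)$ raises the sum by more than $\ell$ and does not lower the weight. Counting the choices of that value gives
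\[
\pi(N-j)\,\Prob(X_n\ge x,\,M=j)\le(j+1)\,\Prob(X_n>x+\ell,\,M=j+1).
\]
Summing over $j<N/2$, we find that $X_n$ has property $(\pi,2^{-N})$.

Now suppose $X$ has property $(\theta,\varepsilon)$ with $\theta,\varepsilon\in(0,1)$. Realize $X+X'$ as $Q_X(1-v_1)+Q_X(1-v_2)$ on the unit square. Let $E$ be the set where this sum is at least $x$, and $E_+$ the set where it exceeds $x+\ell$. Let $E_i$ be the image of $E$ under multiplication of $v_i$ by $\theta$. On each line parallel to an axis, $E$ and $E_+$ are initial intervals, and the property compares their lengths. This gives $|E_i\setminus E_+|\le\varepsilon$ for $i=1,2$.

The area-preserving map $\Theta(v_1,v_2)=(v_1/\theta,\theta v_2)$ sends $E_1$ to $E_2$, and $\Theta^jE_1\subset\{v_2\le\theta^j\}$. Therefore
\[
j\,|E_1\setminus E_2|\ge|E_1\setminus\Theta^jE_1|\ge\theta|E|-\theta^j .
\]
With $j=\lceil\ln\varepsilon/\ln\theta\rceil$ we obtain
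\[
|E_+|\ge|E_1\cup E_2|-2\varepsilon\ge\theta(1+1/j)|E|-3\varepsilon .
\]
Selection acts on tail probabilities by $v\mapsto1-g(1-v)$, which is concave, $B$-Lipschitz and zero at $0$. So one generation turns $(\theta,\varepsilon)$ into $\big(\min\{\theta(1+1/j),1-\eta\},\,3B\varepsilon\big)$.

Given $k'$, choose $n$ so that $X_n$ has property $(\pi,\eta(3B)^{-k'})$, and run $k'$ more generations. At $i$ generations from the end we have $j\le C(\eta,B)\,i$. The harmonic series diverges, so for large $k'$ we arrive at $(1-\eta,\eta)$.
\end{proof}

Apply the lemma starting from $Y_n$, with $y=Q_{Y_n}(1-\pi_B)$, $\ell=\pi_B\sigma_n/2$ and $\pi=\pi_B/2$. For small $\eta$, Chebyshev's inequality then forces $\sigma_{n+k}\ge2\sigma_n$, with $k$ depending only on $B$. Also, \eqref{weight} gives $\sigma_n/(B\sqrt{12})\le\sigma_{n+1}\le\sqrt{2B_n}\,\sigma_n$. Hence, for some $\lambda_0>1$,
\begin{equation}\label{growth}
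\sigma_{n+k}\ge C^{-1}\lambda_0^k\,\sigma_n\qquad\text{for all }n,k\ge0,
\end{equation}
and $2\le\alpha<\infty$.

\paragraph{Comparison.} Lewis and Thompson \cite{LT} showed that adding an independent variable preserves all dispersive inequalities only if that variable is log-concave. So one cannot pass from $X\preceq Y$ to $X+X'\preceq Y+Y'$ by exchanging the parents one at a time, unless both laws are log-concave. We exchange them simultaneously, by means of an isoperimetric inequality. Its upper half is a weighted, continuous relative of the grid inequality of Bollob\'as and Leader \cite{BoLe}.

In the next two lemmas, $f$ is positive on $\R$ and $\ln f$ is concave and $K$-Lipschitz. We use the coordinates $s=y_1+y_2$ and $t=y_1-y_2$, in which $(Y,Y')$ has density $\varphi(s,t)=f(y_1)f(y_2)/2$.

\begin{lemma}\label{curve}
Let $\zeta:\R\to\R$ be $1$-Lipschitz, and let $u$ be the probability of $\{s\le\zeta(t)\}$. Then
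\[
\int(1-|\zeta'|)\,\varphi(\zeta(t),t)\,dt\le I_S(u)\le\int(1+|\zeta'|)\,\varphi(\zeta(t),t)\,dt .
\]
\end{lemma}

\begin{proof}
Let $H(s_0)=u$, so that $I_S(u)=\int\varphi(s_0,t)\,dt$. For each component $J_j$ of $\{\zeta\ne s_0\}$, let $E_j$ be the region over $J_j$ between the curve and the line $s=s_0$. Let $\mu_j$ be its probability, with the sign of $\zeta-s_0$. Then $\sum\mu_j=0$. Let $\beta_j$ and $\gamma_j$ be the conditional means of $\rho(y_1)$ and $\rho(y_2)$ on $E_j$.

We have $(\partial_s+\partial_t)\varphi=\rho(y_1)\varphi$ and $(\partial_s-\partial_t)\varphi=\rho(y_2)\varphi$. Moreover $\int_{s_0}^{\zeta(t)}\varphi\,ds$ vanishes at both ends of $J_j$, finite or not. Integrating over $E_j$ gives
\[
\int_{J_j}\big[(1-\zeta')\varphi(\zeta,t)-\varphi(s_0,t)\big]dt=\mu_j\beta_j,\qquad
\int_{J_j}\big[(1+\zeta')\varphi(\zeta,t)-\varphi(s_0,t)\big]dt=\mu_j\gamma_j .
\]
Since $\zeta'=0$ almost everywhere on $\{\zeta=s_0\}$, it remains to prove
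\begin{equation}\label{helly}
\sum_j\min(\mu_j\beta_j,\mu_j\gamma_j)\le0\le\sum_j\max(\mu_j\beta_j,\mu_j\gamma_j).
\end{equation}

Suppose $J_j$ lies to the left of $J_k$. Between them the curve meets the line, at a point $(y_1,y_2)=(z_1,z_2)$ say. As $\zeta$ is $1$-Lipschitz, $E_j\subset\{y_1\le z_1,\,y_2\ge z_2\}$ and $E_k\subset\{y_1\ge z_1,\,y_2\le z_2\}$. Because $\rho$ is nonincreasing, $\beta_j\ge\beta_k$ and $\gamma_j\le\gamma_k$. So the closed intervals with endpoints $\beta_j,\gamma_j$ intersect pairwise, and therefore have a common point $\xi$. Each $\xi\mu_j$ lies between the corresponding minimum and maximum in \eqref{helly}, and $\sum\xi\mu_j=0$.
\end{proof}

For nondecreasing $T$, let $\tilde H$ be the distribution function of $T(Y)+T(Y')$, and put $\hat T(s)=\inf\{x:\tilde H(x)\ge H(s)\}$. Then $T(Y)+T(Y')$ has the law of $\hat T(S)$. The essential feature of the next lemma is that the error $\ell$ is not doubled, although there are two parents.

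\begin{lemma}\label{comp}
Fix a sign $\pm$. Let $T:\R\to\R$ be nondecreasing, with
\[
\pm\big(T(y+d)-T(y)-d\big)\le\ell\qquad(y\in\R,\ d>0).
\]
There is a universal constant $C$ such that, if $0\le K\ell\le1/C$, then
\[
\pm\big(\hat T(s+d)-\hat T(s)-d\big)\le\ell+C\sqrt{K\ell}\;d\qquad(s\in\R,\ d>0).
\]
\end{lemma}

\begin{proof}
Fix $x$ with $u=\tilde H(x)\in(0,1)$, and a mesh $a\le1/K$. The set $E=\{T(y_1)+T(y_2)\le x\}$ is stable under lowering either coordinate. Consider the lattice $\vartheta+a\mathbb Z^2$, with $\vartheta$ uniform on $[0,a)^2$. Its diagonals are the lines $t=t_j\equiv\vartheta_1-\vartheta_2+ja$. Let $z_j$ be the highest lattice point of $E$ on the $j$th diagonal, and $s_j$ its $s$-coordinate. Then $s_{j+1}-s_j\in\{-a,a\}$.

Call $j$ a \textit{valley} if $s_{j-1}=s_{j+1}=s_j+a$, that is, if both $z_j+(a,0)$ and $z_j+(0,a)$ lie in $E$. Define $\zeta(t_j)=s_j+a$ at valleys and $\zeta(t_j)=s_j$ elsewhere, and interpolate linearly. Then $\zeta'=0$ on the two segments next to each valley, and $|\zeta'|=1$ on all others. So on each segment, $1-|\zeta'|$ is the number of endpoints that are valleys, and $1+|\zeta'|$ is the number that are not. Writing $\approx$ for equality up to a factor $e^{O(Ka)}$, and $\mathbf f(z)=f(y_1)f(y_2)$ for $z=(y_1,y_2)$, we get
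\[
\int(1-|\zeta'|)\varphi\,dt\approx a\sum_{\text{valleys}}\mathbf f(z_j),\qquad
\int(1+|\zeta'|)\varphi\,dt\approx a\sum_{\text{others}}\mathbf f(z_j).
\]
The set $\{s\le\zeta(t)\}$ lies between $E-(2a,2a)$ and $E+(2a,2a)$. Its probability $u'$ thus satisfies $u'\approx u$ and $1-u'\approx1-u$, and $I_S(u')\approx I_S(u)$ by concavity. Note also that for any Borel set, the average over $\vartheta$ of $a^2\sum\mathbf f(z)$, summed over its lattice points, is its probability.

In the case $+$, every $z_j$ that is not a valley satisfies $x-a-\ell<T(y_1)+T(y_2)\le x$. In the case $-$, every lattice point with $x<T(y_1)+T(y_2)\le x+a-\ell$ has the form $z_j+(a,a)$ with $j$ a valley. Lemma \ref{curve} therefore gives, respectively,
\[
\tilde H(x)-\tilde H(x-a-\ell)\ge ae^{-CKa}I_S(u),\qquad
\tilde H(x+a-\ell)-\tilde H(x)\le ae^{CKa}I_S(u).
\]
The function $\ln h$ is $K$-Lipschitz. Put $\chi=H^{-1}\circ\tilde H$, let $Kd$ be small, and take $a=d\pm CKd^2$ with a larger $C$. The two inequalities then imply, respectively,
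\[
\chi(x-a-\ell)\le\chi(x)-d,\qquad\chi(x+a-\ell)\le\chi(x)+d .
\]
The first is trivially true if $\tilde H(x)=0$, and in the case $-$ we always have $0<\tilde H<1$. Apply the first to all $x<\hat T(s+d)$, or the second to all $x<\hat T(s)$. The result is
\[
\pm\big(\hat T(s+d)-\hat T(s)-d\big)\le\ell+CKd^2 .
\]
For general $d$, cut $[s,s+d]$ into $\lceil d\sqrt{K/\ell}\,\rceil$ equal pieces and add these bounds. If $\ell=0$, let the number of pieces tend to infinity.
\end{proof}

\paragraph{Gaps, atoms and outliers.} Fix $p>\alpha$ and a constant $L$, chosen below. Say that $X$ and $Z$ are \textit{$\delta$-close} if they can be coupled so that $X-Z$ is the sum of a term bounded by $L\delta$ and a term of $L^p$ norm at most $\delta$. The quantile coupling minimizes convex costs, so this is equivalent to
\begin{equation}\label{close}
\int_0^1\big(|Q_X-Q_Z|-L\delta\big)_+^p\,du\le\delta^p .
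\end{equation}
It follows from $d_p(X,Z)\le\delta$, and it implies $d_p(X,Z)\le(L+1)\delta$. Write $X\preceq_\delta Y$ if $X$ is $\delta$-close to some $Z\preceq Y$, and define $X\succeq_\delta Y$ likewise. By \eqref{close}, selection with intensity $B_n$ preserves both relations if $\delta$ is replaced by $B_n^{1/p}\delta$. Put $\kappa=1/(2p+2)$.

\begin{lemma}\label{stab}
For $\eta>0$ there are $L,C,\delta_0$, depending only on $p$ and $\eta$, with the following property. Let $Y$ be any log-concave variable, with standard deviation $\sigma$, and let $0<\delta\le\delta_0\sigma$. Put $\delta'=(1+\eta)2^{1/p}\delta$ and $\epsilon=C(\delta/\sigma)^\kappa$. Then
\[
X\preceq_\delta Y\ \Rightarrow\ X+X'\preceq_{\delta'}(1+\epsilon)S,\qquad
X\succeq_\delta Y\ \Rightarrow\ X+X'\succeq_{\delta'}(1-\epsilon)S .
\]
\end{lemma}

\begin{proof}
Take $\sigma=1$. For $K\ge2$, let $Y_K$ have the median of $Y$ and the concave profile $\min\{I_Y(u),Ku,K(1-u)\}$. Its log-density is finite and $K$-Lipschitz on $\R$. The difference $\Delta=Q_{Y_K}-Q_Y$ is nondecreasing. Since $I_Y\le1$,
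\[
|\Delta(u)|\le\frac1K\ln_+\frac1{K\min(u,1-u)},\qquad\text{so}\qquad\|\Delta\|_p\le CK^{-1-1/p}.
\]
Choose $K$ so that the last bound equals $\eta'\delta$, with $\eta'\in(0,1)$ small. Put $\ell=2L\delta$, so that $\sqrt{K\ell}=O(\delta^\kappa)$, and put $S_K=Y_K+Y_K'$. Lemma \ref{comp} with zero error shows that $S\preceq S_K$.

Let $Z$ be the variable to which $X$ is $\delta$-close. If $Z\preceq Y$, then $Z\preceq Y_K$. If $Z\succeq Y$, add $\Delta$ to its quantile function, so that $Z\succeq Y_K$. In either case $X=\bar X+D$, where $\|D\|_p\le(1+\eta')\delta$ and $|Q_{\bar X}-Q_Z|\le L\delta$. The map $T=Q_{\bar X}\circ F_{Y_K}$ satisfies the hypothesis of Lemma \ref{comp}, with sign $+$ or $-$ respectively. Define accordingly
\[
T_+(s)=\inf_{d\ge0}\big[\hat T(s-d)+(1+\epsilon)d\big]+L\delta,\qquad
T_-(s)=\sup_{d\ge0}\big[\hat T(s-d)+(1-\epsilon)d\big]-L\delta .
\]
Lemma \ref{comp} gives $|T_\pm-\hat T|\le L\delta$. The map $T_-(s)-(1-\epsilon)s$ is nondecreasing, so $T_-(S_K)\succeq(1-\epsilon)S$. The map $T_+$ is nondecreasing and $(1+\epsilon)$-Lipschitz, so $T_+(S_K)$ is within $d_p$-distance $4\eta'\delta$ of $T_+(S)\preceq(1+\epsilon)S$.

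Since $\bar X+\bar X'$ has the law of $\hat T(S_K)$, it remains to account for $D+D'$. Let $D_1=D\,\mathbf 1_{\{|D|>L'\delta\}}$. Then $D+D'$ differs from $D_1+D_1'$ by at most $2L'\delta$, and
\[
\E|D_1+D_1'|^p\le\big(2+2^p\,\Prob(D_1\ne0)\big)\E|D|^p\le\big(2+(4/L')^p\big)(1+\eta')^p\delta^p .
\]
Choose $\eta'$ small and $L'$ large, so that the $L^p$ errors total at most $\delta'$. Then choose $L$ with $L+2L'\le2^{1/p}L$, so that the bounded errors total at most $L\delta'$. Finally take $\delta_0$ small.
\end{proof}

Over one generation the error $\delta$ is thus multiplied by $(1+\eta)(2B_n)^{1/p}$. Take $\alpha'<p$ in \eqref{alpha}, and fix $\eta$ with $1+\eta<2^{1/\alpha'-1/p}$. Then the ratio of the error to $\sigma_n$ decays geometrically, uniformly in the starting time, and the product of the factors $1\pm\epsilon$ converges. We obtain constants $\delta_1,C$ such that, for all $n\ge0$, $c>0$ and $0<\delta\le\delta_1$,
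\begin{equation}\label{prop}
\begin{aligned}
X_n\preceq_{\delta c\sigma_n}cY_n\ &\Rightarrow\ X_m\preceq_{o(\sigma_m)}(1+C\delta^\kappa)\,cY_m,\\
X_n\succeq_{\delta c\sigma_n}cY_n\ &\Rightarrow\ X_m\succeq_{o(\sigma_m)}(1-C\delta^\kappa)\,cY_m
\end{aligned}
\qquad(m\to\infty),
\end{equation}
with $C\delta_1^\kappa\le1/2$.

Assume from now on that $\E|X_0|^p<\infty$ and $a_n\to0$. The first hypothesis in \eqref{prop} holds at $n=0$ for large $c$: take $Z=0$.

For the second, note that at a late time $m$ there is $y$ with $0<\Prob(X_m>y)\le\pi_B$. By Lemma \ref{spread} with $\ell=0$, we can therefore find $n$ such that all atoms of $X_n$ are as small as we wish. The conditional expectation of $Q_{Y_n}$ given $Q_{X_n}$, on $(0,1)$, only averages $Q_{Y_n}$ over the short intervals on which $Q_{X_n}$ is constant. By compactness of the standardized log-concave laws, it is within $\delta_1\sigma_n/2$ of $Q_{Y_n}$ in $L^p$ once the atoms are small enough. Hence there is a Lipschitz function $\psi$ with $\|\psi(Q_{X_n})-Q_{Y_n}\|_p\le\delta_1\sigma_n$. For small $c>0$ the function $Q_{X_n}-c\psi(Q_{X_n})$ is nondecreasing. Adding $cQ_{Y_n}$ to it gives the quantile function of a variable $Z\succeq cY_n$ with $d_p(X_n,Z)\le\delta_1c\sigma_n$.

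We conclude that there are $0<c_1\le c_2<\infty$ with
\begin{equation}\label{trap}
X_n\succeq_{o(\sigma_n)}c_1Y_n,\qquad X_n\preceq_{o(\sigma_n)}c_2Y_n .
\end{equation}

\paragraph{Loss of memory.} Consider the rescaled sequences
\[
\Big(g_{n+k},\ \frac{X_{n+k}-2^k\E X_n}{\sigma_n},\ \frac{Y_{n+k}-2^k\E Y_n}{\sigma_n}\Big)_{k\ge-n},
\]
which again solve \eqref{rec}. For each $k$ the three entries are precompact, uniformly for the rules and in $d_p$ for the variables. This follows from \eqref{trap} and from $\E X_{n+1}-2\E X_n=O(\sigma_n)$, a consequence of \eqref{weight}. Let $\Omega$ be the set of subsequential limits as $n\to\infty$. It is a compact set of trajectories indexed by $k\in\mathbb Z$, invariant under time shifts followed by the same rescaling.

On each of them, by \eqref{trap}, the first variable is the image of the second under an increasing map $T_k$ with $c_1\le T_k'\le c_2$. Suppose that one element of $\Omega$ has $T_0'\ge c$ almost everywhere. Then the second hypothesis in \eqref{prop} holds at suitable times with arbitrarily small $\delta$, so every element of $\Omega$ has $T_k'\ge c$ for every $k$. The same applies to upper bounds. Consequently
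\[
c_-=\operatorname{ess\,inf}T_k',\qquad c_+=\operatorname{ess\,sup}T_k'
\]
depend neither on $k$ nor on the element of $\Omega$. To prove \eqref{conv} we must show that $c_-=c_+$. Suppose not, so that \textit{no $T_k$ is affine}. We will deduce that $\tau_k\equiv T_k'-c_-$ is bounded away from zero, which is absurd.

For the rest of this argument, $(g_k,X_k,Y_k)$ denotes an element of $\Omega$. By \eqref{growth}, the scales of $X_k$ and $Y_k$ tend to $0$ geometrically as $k\to-\infty$. Since $\E X_{k+1}-2\E X_k\to0$, we also have $X_k\to0$ in probability.

\textit{(a) An inequality between generations.} Put $Y=Y_{-1}$ and $T=T_{-1}$, and let $\tilde h$ be the density of $\Xi=T(Y)+T(Y')$. Both $h$ and $\tilde h$ are continuous, and positive inside their supports. Since $T_0$ is a restriction of $\hat T$, it is $C^1$, with $T_0'(s)=h(s)/\tilde h(T_0(s))$. By shift invariance every $T_k$ is $C^1$.

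The variable $U=G_S(Y)$ is uniform and independent of $S$. Given $U$, we have $\Xi=\Xi_U(S)$, where $\Xi_u(s)=T(A_u(s))+T(s-A_u(s))$. By Lemma \ref{efron}, $\Xi_u$ is increasing and bi-Lipschitz, and
\[
\Xi_U'(S)=vT'(Y)+(1-v)T'(Y'),\qquad v=A_U'(S),\qquad\min(v,1-v)\ge\min(U,1-U).
\]
Changing variables from $S$ to $\Xi$ at fixed $U$ gives, for almost every $x$,
\[
\tilde h(x)\,\E\big[\Xi_U'(S)\mid\Xi=x\big]=\E\,h\big(\Xi_U^{-1}(x)\big)\le\E\,I_S\big(\Prob(\Xi\le x\mid U)\big)\le I_S\big(\tilde H(x)\big).
\]
Here $h(\Xi_U^{-1}(x))$ means $0$ outside the range of $\Xi_U$, and the last step is Jensen's inequality. Therefore, for almost every $s$ in the support of $Y_0$,
\begin{equation}\label{super}
\tau_0(s)\ge\E\big[v\,\tau_{-1}(Y)+(1-v)\,\tau_{-1}(Y')\ \big|\ \Xi=T_0(s)\big].
\end{equation}

\textit{(b) Central ranks.} We claim that for each $u_0\in(0,1/2)$, the function $\tau_0$ is bounded below by a positive constant on ranks in $[u_0,1-u_0]$, uniformly on $\Omega$.

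Let $s$ have rank $u$ under $Y_0$, put $x=T_0(s)$, and define $\bar y$ by $T(y)+T(\bar y)=x$. Given $\Xi=x$, the density of $Y$ is $f(y)f(\bar y)/(T'(\bar y)\tilde h(x))$. The denominator is bounded on $\Omega$, so \eqref{super} gives
\begin{equation}\label{gamma}
C\tau_0(s)\ge\Gamma\equiv\int\min\{G_{y+\bar y}(y),1-G_{y+\bar y}(y)\}\,f(y)f(\bar y)\,\tau_{-1}(y)\,dy .
\end{equation}
The integral runs over the nonempty open interval on which $y$ and $\bar y$ are both inside the support of $Y$. When the trajectory and $u$ converge, $T$ converges locally uniformly, so the measures $\tau_{-1}\,dy$ converge vaguely. The remaining factor is positive and converges locally uniformly on this interval. Thus $\Gamma$ is lower semicontinuous on $\Omega\times(0,1)$. In particular, \eqref{gamma} holds for every $s$.

If the claim fails, then by compactness $\Gamma$ vanishes somewhere. After a time shift, $\tau_0$ then vanishes on an open interval. Regard $\tau_k$ as a function on $\Sigma_k$, the interior of the support of $X_k$, and let $Z_0\subset\Sigma_0$ be a bounded open interval of zeros, of length $\varrho$. If $\tau_k$ vanishes on $Z_k=(z,z')$ and $\Sigma_{k-1}=(l,r)$, then \eqref{gamma} shows that $\tau_{k-1}$ vanishes on
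\[
Z_{k-1}=(l,r)\cap(z-r,z'-l).
\]
This is not all of $\Sigma_{k-1}$, because $T_{k-1}$ is not affine. So it is either $(z-r,r)$ with $r$ finite, or $(l,z'-l)$ with $l$ finite. As $2l\le z<z'\le2r$, all these intervals have length at least $\varrho$.

Suppose the first form occurs infinitely often. Since $\sup\Sigma_k=2^k\sup\Sigma_0\to0$ and $X_k\to0$, we get $\Prob(X_k\in Z_k)\to1$ along those times. Otherwise the second form holds from some point on. Then $\sup Z_{k-1}\ge z'-z/2\ge(\sup Z_k+\varrho)/2$, so $\liminf_{k\to-\infty}\sup Z_k\ge\varrho$, and again $\Prob(X_k\in Z_k)\to1$. In either case a limit of time shifts is an element of $\Omega$ with $T_0$ affine. This contradiction proves the claim.

\textit{(c) Extreme ranks.} For each $k\ge1$, the law of $Y_0$ is at most $B^{2^k}$ times that of a sum of $2^k$ independent copies of $Y_{-k}$, whose scale tends to zero. So $Y_0$ has all exponential moments. Its profile is concave, and therefore $I_{Y_0}(u)/\min(u,1-u)$ increases to infinity as $u$ approaches $0$ or $1$. By Dini's theorem the divergence is uniform on $\Omega$.

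Put $V(u)=\min(u,1-u)^{-1/2}$, and let $u,s,x$ be as in (b). We have $\tilde h(x)\ge h(s)/c_+\ge I_{Y_0}(u)/(Bc_+)$, and $T(Y)$ has a uniformly bounded density. Given $\Xi=x$, the rank $F_Y(Y)$ thus has density at most $C/I_{Y_0}(u)$. Hence
\begin{equation}\label{drift}
\E\big[V(F_Y(Y))\mid\Xi=x\big]\le C\,I_{Y_0}(u)^{-1/2}\le V(u)/4
\end{equation}
for $u\notin[u_0,1-u_0]$, if $u_0$ is small enough.

Let $\tau_*>0$ be the lower bound from (b) for this $u_0$. Let $\Lambda<\infty$ be the supremum of $(\tau_*-\tau_0(s))_+/V(u)$ over $\Omega$ and all ranks. By shift invariance, $\tau_*-\tau_{-1}\le\Lambda\,V\circ F_Y$. For $u\notin[u_0,1-u_0]$, \eqref{super}, \eqref{drift} and continuity then give $\tau_*-\tau_0(s)\le\Lambda V(u)/2$. For the other ranks $\tau_*-\tau_0(s)\le0$. So $\Lambda\le\Lambda/2$, which means that $\tau_0\ge\tau_*$ everywhere. This contradicts the definition of $c_-$, and \eqref{conv} is proved.

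\textit{(d) End of the proof of Theorem \ref{main}.} Standardized log-concave densities are bounded by $1$, so \eqref{conv} forces $a_n\to0$.

Suppose that the original rules $g_n$ tend to the identity. Then on $\Omega$, for every $k$, the variable $Y_0$ is a sum of $2^k$ independent, identically distributed log-concave variables. It is Gaussian by the Berry--Esseen theorem. Conversely, if the standardized population tends to a Gaussian, then all $Y_k$ are Gaussian on $\Omega$. A ratio of two Gaussian densities is bounded and monotone only if it is constant. By \eqref{weight}, every limit point of the rules is then the identity. \qed

\paragraph{\textbf{Fixed rules and heavy tails.}} We now prove Theorem \ref{fixed}. Let $(Y_n)$ be a log-concave trajectory of the constant schedule, and apply Theorem \ref{main} to $X_n=Y_{n+1}$. Call the resulting constant $\lambda$. Then $\sigma_{n+1}/\sigma_n\to\lambda$, so $\lambda>1$ by \eqref{growth}. Any limit point $Y_*$ of the standardized $Y_n$ satisfies
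\begin{equation}
R_gY_*=\lambda Y_*+\text{const}.
\end{equation}
The trajectory issued from $Y_*$ is log-concave, has $\sigma_n=\lambda^n$, and has critical index $\ln(2B)/\ln\lambda$. Using it as the reference in Theorem \ref{main} gives (i), and with it the uniqueness of $Y_*$ and $\lambda$. Since $g$ is not the identity, $Y_*$ is not Gaussian.

For (ii), let $m_n$ be a median of $X_n$ and fix $\varepsilon<1/(4B)$. By tightness there is $M$ with $\Prob(|X_n-m_n|>M\lambda^n)\le\varepsilon$ for all $n$. Then \eqref{weight} gives $m_{n+1}\le2m_n+2M\lambda^n$. For $x\ge M\lambda^n$, consider the pairs in which one parent exceeds $m_n+x$ and the other is within $M\lambda^n$ of $m_n$. They show that
\[
\Prob(X_{n+1}-m_{n+1}>x-3M\lambda^n)\ge\beta_\varepsilon\,\Prob(X_n-m_n>x),\qquad
\beta_\varepsilon=2(1-\varepsilon)\,w(1-2\varepsilon).
\]
Start from $x=C\lambda^n$, with $C=M+3M/(\lambda-1)$, and iterate from generation $0$ to generation $n$. This gives $\Prob(X_0-m_0>C\lambda^n)\le\beta_\varepsilon^{-n}$. Since $\beta_\varepsilon\to2B=\lambda^\alpha$ as $\varepsilon\to0$, (ii) follows.

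For (iii), let $S=Y_*+Y_*'$. Truncation to the best fraction $q<1$ changes the profile $I_S(1-v)$ into $I_S(1-qv)/q$, which is at least as large by concavity. Equality for all $v$ would make $I_S(1-v)/v$ constant. That is impossible, because $S$ has all exponential moments by (c). Hence $R_gY_*$ is the image of $S$ under an increasing $1$-Lipschitz map other than a translation. Its variance $\lambda^2$ is therefore less than $2$. \qed

For truncation, the population is bounded below after one generation, so the moment condition in (i) is needed only for the upper tail. Statements (i) and (ii) then match, except at the critical index itself. For the tournament of size two, the numerical value $\log_2\lambda\simeq0.299$ of Ref.~\cite{MG} corresponds to $\alpha\simeq6.7$, to be compared with $\alpha=2$ in the absence of selection.

\paragraph{\textbf{Conclusion.}} Crossing exchanges the roles of the ancestor and of the selecting agency. In a clonal population the universality class is read off the ancestral tail. Under blending and a regular schedule of rank selection, all ancestors with a moment above the critical index and a vanishing top atom fall into one class, and the shape of the population records the rules that were applied to it. Crossing also separates Price's two kinds of selection: the proportionate kind leads back to a log-normal $W$, while a regular schedule of rank selection does so only if it fades away.

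Our results leave open the limit laws at and below the critical index, and the effects of finite population size. They also say nothing about schedules with no log-concave trajectory, where the comparison principle has no reference to work with. It would be interesting to know whether a monotone rule of that kind can have more than one attracting shape.

\end{document}
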